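# Universality of the Solution Set in Nonconvex Group Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which sets can occur as the set of global minimizers of a strongly convex least squares loss plus a concave penalty on non-overlapping groups. If the modulus of the loss reaches a known threshold, the problem is convex. If all groups are singletons, the LOG and transformed $\ell_1$ penalties admit only finitely many stationary solutions. We show that for any modulus below the threshold and groups of size five, every nonempty compact semialgebraic set occurs: up to translation and scaling, it is the one-to-one image of the solution set under a coordinate projection. The result covers group LOG, transformed $\ell_1$, MCP and SCAD with any fixed hyperparameters. For the last three penalties we also prove that exact global minimization with groups of bounded size is complete for the existential theory of the reals.

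**Keywords:** Group sparsity, Nonconvex programming, Stationary solutions, Universality, Existential theory of the reals

## 1 Introduction

Regression coefficients often come in groups that should enter or leave a model together. Group LASSO [18] achieves this by penalizing the sum of the Euclidean norms of the groups. To reduce the shrinkage of large coefficients, one can pass each norm through a concave function. This leads to group SCAD [17], group MCP [9] and group LOG [10].

Ke, Shin, Lou and Ahn [11] treat these estimators in one formulation and compute stationary solutions by ADMM. They prove that every stationary solution is globally optimal when the strong convexity modulus of the loss reaches an explicit threshold. Under restricted strong convexity, they bound the distance from certain stationary solutions to a reference point. They note that one cone serves for all of those solutions if there are finitely many of them. This proviso suggests a basic question. Does a strongly convex quadratic loss with a strictly concave analytic penalty, such as LOG, always have finitely many stationary solutions? If not, what can the solution set look like?

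The closest earlier results concern complexity. Concave penalized regression is strongly NP-hard even without groups [5, 6]. Without groups, least squares with SCAD or MCP can be rewritten as a quadratic program and then as a mixed integer linear program [12]. A stronger kind of intractability was discovered by Mnëv [13], who showed that realization spaces of point configurations can be as complicated as arbitrary semialgebraic sets. Its computational counterpart is completeness for the existential theory of the reals ($\exists\mathbb R$), known for example for the art gallery problem [1] and for training neural networks [2]. To our knowledge, neither property has been established for group selection.

In those problems the unknowns are visibly multiplied together. Here the loss is a convex quadratic, and the only other ingredient is one fixed function of the group norms. We therefore prescribe a curve of coefficient vectors and construct a loss whose gradient cancels that of the penalty along the whole curve. The cancellation is an identity between kernels, similar to those in the Löwner theory of several variables [3]. The main work is to satisfy it exactly with finitely many small groups, and to make the curve globally optimal.

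The contributions are the following.

1. For singleton groups and a design with $d$ independent columns, LOG and transformed $\ell_1$ have at most $9^d$ stationary solutions (Proposition 1).
2. For groups of any size $g\ge5$, the global minimizers can form any nonempty compact semialgebraic set. This holds for every modulus below the threshold of [11] and fails at the threshold (Theorem 4).
3. For MCP, SCAD and transformed $\ell_1$ with groups of bounded size, comparing the optimal value with a rational number is $\exists\mathbb R$-complete (Theorem 9).

Section 2 fixes the model. Section 3 proves the finiteness results and derives universality from one basic instance, which is built in Section 4. Section 5 treats complexity, and Section 6 concludes.

## 2 The Framework

Let $\mathcal G_1,\dots,\mathcal G_m$ partition $\{1,\dots,d\}$, and write $x_k$ for the subvector of $x\in\mathbb R^d$ indexed by $\mathcal G_k$. Vector norms are Euclidean. We study the least squares case of the formulation in [11],

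$$
\min_x\ F(x)\triangleq L(x)+\lambda\sum_{k=1}^m\sqrt{|\mathcal G_k|}\;p(\|x_k\|),\qquad L(x)=\tfrac12\|Ax-b\|^2, \tag{1}
$$

where $\lambda>0$. The loss has *modulus* $\sigma>0$ if $A^TA\succeq\sigma I$. Every strongly convex quadratic is such a loss up to an additive constant.

We impose four assumptions on $p$. The first three come from [11].

- **(P1)** $p$ is even, $p(0)=0$, and $p$ is concave and nondecreasing on $[0,\infty)$.
- **(P2)** $p$ has a bounded derivative on $(0,\infty)$.
- **(P3)** $p'$ is Lipschitz on $(0,\infty)$. We denote its least Lipschitz constant by $\mu$.
- **(P4)** The restriction of $p$ to $[0,\infty)$ is not linear and extends analytically across $0$. Either $p$, or $\exp(cp)$ for some $c>0$, is semialgebraic.

In both cases of (P4), $p'$ is semialgebraic. The assumptions hold for MCP, for SCAD, and for

$$
p_{\rm TL1}(t)=\frac{(a+1)|t|}{a+|t|},\qquad p_{\rm LOG}(t)=\log\big(\sqrt{t^2+\varepsilon}+|t|\big)-\tfrac12\log\varepsilon .
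$$

A point is a *stationary solution* if all directional derivatives of $F$ there are nonnegative. With $v=A^T(b-Ax)$, this means

$$
v_k=\lambda\sqrt{|\mathcal G_k|}\,p'(\|x_k\|)\frac{x_k}{\|x_k\|}\ \text{ if }x_k\ne0,\qquad \|v_k\|\le\lambda\sqrt{|\mathcal G_k|}\,p'(0^+)\ \text{ if }x_k=0. \tag{2}
$$

Once the group norms are known, (2) is a positive definite linear system for the nonzero groups. Rotations within groups therefore cannot produce a continuum of solutions.

## 3 Theoretical analysis

### 3.1 Singleton groups and generic data

**Proposition 1.** *Let $A$ have full column rank.*

*(a) If all groups are singletons and $p$ is LOG or TL1, then (1) has at most $9^d$ stationary solutions.*

*(b) If all groups are singletons and $p$ is MCP or SCAD, then the global minimizers form a finite union of polyhedra.*

*(c) For any groups and any $p$ satisfying (P1)–(P4), there are finitely many stationary solutions for almost every $b$.*

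*Proof.* (a) Fix the support $I$ and the signs, and absorb the signs into $A$. For $j\in I$, (2) implies

$$
v_j^2(x_j^2+\varepsilon)=\lambda^2\quad\text{(LOG)},\qquad v_j(a+x_j)^2=\lambda a(a+1)\quad\text{(TL1)}.
$$

A common complex zero of the top-degree parts satisfies $x_j(A^TAx)_j=0$ for all $j\in I$. If its support is $I'$, then $A_{I'}^TA_{I'}x_{I'}=0$, so it is zero. The system thus has no solutions at infinity, and Bézout's theorem allows at most $4^{|I|}$ solutions. Summing over supports and signs gives $\sum_I8^{|I|}=9^d$.

(b) For each coefficient, specify either that it vanishes or the closed quadratic piece of $p$ on which it lies. Then (2) defines a polyhedron. The derivative of $F$ along any segment in this polyhedron vanishes, so $F$ is constant on it.

(c) The pairs $(x,v)$ satisfying (2), with $v$ regarded as free, form a semialgebraic set of dimension $d$. On this set the map $(x,v)\mapsto A^TAx+v$ has finite fibers outside a subset of $\mathbb R^d$ of dimension less than $d$. The claim follows because $b\mapsto A^Tb$ is onto. □

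Part (c) is a standard genericity argument; see [7]. It shows that the instances with infinitely many solutions must have exceptional responses $b$.

### 3.2 Universality

Our main result rests on an instance whose global minimizers project onto an arc of a parabola. Its construction occupies Section 4.

**Proposition 2.** *Let (P1)–(P4) hold, let $g\ge5$ and $\lambda>0$, and let $0<\sigma<\lambda\mu\sqrt g$. There is an instance of (1), with groups of size $g$ and a loss of modulus $\sigma$, whose set of global minimizers is a continuous arc $\{x(\zeta):0\le\zeta\le1\}$ with two properties:*

*(a) one coefficient of $x(\zeta)$ equals $\eta\zeta$, for a constant $\eta>0$;*

*(b) some affine function of $x(\zeta)$ equals $\zeta^2$.*

We combine copies of this instance through a routine encoding.

**Lemma 3.** *Let $Z\subset[0,1]^\nu$ be compact and semialgebraic. There are $\ell\ge\nu$ and finitely many equations, each affine in $\zeta_1,\dots,\zeta_\ell,\zeta_1^2,\dots,\zeta_\ell^2$, whose solution set in $[0,1]^\ell$ projects bijectively onto $Z$.*

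*Proof.* By the finiteness theorem [4, Theorem 2.7.2], $Z=\bigcup_i\bigcap_j\{f_{ij}\ge0\}$ for finitely many polynomials $f_{ij}$. Hence $Z$ is the zero set of $\prod_i\sum_j(|f_{ij}|-f_{ij})$. This function is computed by finitely many affine combinations, squarings and absolute values. All intermediate quantities are bounded on $[0,1]^\nu$ by some $R$.

Give each intermediate quantity a new variable $\zeta_j$. Represent an absolute value $|t|$ by $R\zeta_j$, with the equation $R^2\zeta_j^2=t^2$. Represent any other quantity by $R(2\zeta_j-1)$, with its defining equation. Finally set the output to zero. Each quantity is affine in a single variable, so the equations have the required form. They determine the new variables uniquely from $\zeta_1,\dots,\zeta_\nu$. □

**Theorem 4.** (universality) *Let (P1)–(P4) hold, let $g\ge5$ and $\lambda>0$, and let $0<\sigma<\lambda\mu\sqrt g$. There is $\eta>0$ with the following property. For every $\nu$ and every nonempty compact semialgebraic set $Z\subset[0,1]^\nu$, there is an instance of (1), with groups of size $g$ and a loss of modulus $\sigma$, such that the projection onto $\nu$ of the coefficients maps the set of global minimizers homeomorphically onto $\eta Z$.*

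*Proof.* Take the system from Lemma 3 and $\ell$ copies of the instance in Proposition 2 on disjoint groups. Let $F^*$ be the optimal value of one copy. In each equation, replace $\zeta_j$ and $\zeta_j^2$ by the affine functions of the $j$th copy given by Proposition 2. Append the resulting linear equations as rows of the least squares problem. This preserves the modulus.

The new objective is at least $\ell F^*$. Equality holds exactly when each copy lies on its arc and $(\zeta_1,\dots,\zeta_\ell)$ solves the system. Since $Z$ is nonempty, equality is attained. The coefficients $\eta\zeta_1,\dots,\eta\zeta_\nu$ give a continuous bijection from the compact set of minimizers onto $\eta Z$, and hence a homeomorphism. □

For example, the minimizers of group LOG can form a circle, a Klein bottle, or any finite simplicial complex. By Proposition 1(a), only finite sets occur without groups.

The range of $\sigma$ is sharp. The proof of [11, Lemma 1] shows that $p(\|\cdot\|)+\frac\mu2\|\cdot\|^2$ is convex. For $\sigma\ge\lambda\mu\sqrt g$, which is the condition of [11, Theorem 2], the objective and its solution set are therefore convex.

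## 4 The construction

We now prove Proposition 2. After dividing $F$ by $\lambda\sqrt g\,p'(0^+)$ and rescaling $p$, we may assume

$$
F(x)=L(x)+\sum_kp(\|x_k\|),\qquad p'(0^+)=1,\qquad \sigma<\mu .
$$

The semialgebraic function $p'$ is analytic off a finite set, and $\mu$ is the supremum of $-p''$ there. Fix a point of analyticity $r_0>0$ with $\kappa\triangleq-p''(r_0)>\sigma$. Then $p'(r_0)>0$. Fix also an integer $M\ge1/(\kappa-\sigma)$.

We will construct a coefficient vector $X(u)$ and a vector $S(u)$ that is a subgradient of the penalty at $X(u)$ when $u$ lies on a certain arc. A quadratic loss with $\nabla L(X)=-S$ on the arc will exist because the kernel $-\langle S(u)-S(0),X(u')-X(0)\rangle$ is symmetric and positive definite.

### 4.1 Two auxiliary lemmas

The first lemma makes several algebraic functions rational on one hypersurface. We use two standard facts, for $\mathbb K=\mathbb Q$ or $\mathbb R$. The algebraic power series in $\mathbb K[[\xi]]$ converge, and they form the henselization of the local ring of $\mathbb K[\xi]$ at the origin [14, §44]. Every étale ring map is locally standard étale [15]. Together these say that finitely many algebraic series are rational functions, regular at the origin, of $\xi$ and of one algebraic series that is a simple root of a polynomial.

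**Lemma 5.** *Let $\psi_1,\dots,\psi_q\in\mathbb K[[\xi]]$ be algebraic. There are an algebraic series $\psi_0=\tau=O(\|\xi\|^{10})$ and rational functions $R_j\in\mathbb K(\xi,t)$, regular at the origin, such that*

$$
R_j(\xi,t)-\psi_j(\xi)=(t-\tau(\xi))^2U_j(\xi,t),\qquad j=0,\dots,q,
$$

*with $U_j$ analytic near the origin.*

*Proof.* The facts above give a series $\tau$ with $\tau(0)=0$, a polynomial $P$ with $P(\xi,\tau)=0$ and $P_t(0,0)\ne0$, and regular rational functions $V_j$ with $\psi_j=V_j(\xi,\tau)$. Subtracting a Taylor polynomial from $\tau$ preserves these properties and gives the required order. Put $V_0=t$.

Write $P=(t-\tau)U$ with $U$ analytic. The Newton map $\mathcal N=t-P/P_t$ satisfies $\mathcal N-\tau=(t-\tau)^2U_t/P_t$. Take $R_j=V_j(\xi,\mathcal N)$. □

The second lemma is the source of the group size five. Consider the torus

$$
\mathbb T=\{u\in\mathbb R^4:\ u_3=u_1^2+u_3^2,\ \ u_4=u_2^2+u_4^2\}.
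$$

It contains the origin and is parametrized by $(u_i,u_{i+2})=\frac12(\sin\phi_i,\,1-\cos\phi_i)$, $i=1,2$. Let $\mathcal T_n$ be the space of real trigonometric polynomials with frequencies in $[-n,n]^2$. It is spanned by the monomials of degree at most $n$ in each of $(u_1,u_3)$ and $(u_2,u_4)$.

**Lemma 6.** *For each $n\ge1$ there are $h_1^0,\dots,h_J^0\in\mathcal T_n^5$ with $\|h_l^0\|=1$ on $\mathbb T$ and the following properties.*

*(a) Their components span $\mathcal T_n$.*

*(b) If a linear functional on $\mathcal T_n$, applied componentwise, maps each $h_l^0$ to a multiple of $h_l^0(0)$, then it is a multiple of evaluation at $0$.*

*(c) Put $T_0(u,u')=\frac1J\sum_l\langle h_l^0(u),h_l^0(u')\rangle$. For every symmetric $T\in\mathcal T_n\otimes\mathcal T_n$ near $T_0$ there are $h_l\in\mathcal T_n^5$ with*

$$
T(u,u')=\frac1J\sum_l\langle h_l(u),h_l(u')\rangle,\qquad \|h_l(u)\|^2=T(u,u)\ \text{ for every }l,
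$$

*and $h_l\to h_l^0$ as $T\to T_0$.*

*Proof.* Let $\chi=(\cos n\phi_1,\sin n\phi_1)\otimes(\cos n\phi_2,\sin n\phi_2)\in\mathcal T_n^4$, so that $\|\chi\|=1$. Every frequency in $[-2n,2n]^2$ is the sum of one in $\{\pm n\}^2$ and one in $[-n,n]^2$. Hence $\dot\chi\mapsto\langle\chi,\dot\chi\rangle$ maps $\mathcal T_n^4$ onto $\mathcal T_{2n}$. Let $\mathcal R$ be a linear right inverse.

Let $f_1,\dots,f_J$ be a basis of $\mathcal T_n$. For small $\theta>0$, the implicit function theorem gives $\chi_l\in\mathcal T_n^4$ with $\|\chi_l\|^2=1-\theta^2f_l^2$ and $\chi_l\to\chi$ as $\theta\to0$. Set $h_l^0=(\chi_l,\theta f_l)$. Then (a) holds.

For (b), consider the linear system $\Lambda(\chi_l)=c_l\chi_l(0)$, $\Lambda(f_l)=c_lf_l(0)$ in the unknowns $(\Lambda,c_1,\dots,c_J)$. With $\chi$ in place of each $\chi_l$, all $c_l$ coincide and the solution space is a line. Rank does not drop under small perturbations. For small $\theta$, the solution space is therefore still the line given by evaluation at $0$.

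For (c), the map

$$
\Psi(h)=\Big(\tfrac1J\textstyle\sum_l\langle h_l(u),h_l(u')\rangle,\ \|h_1\|^2,\dots,\|h_J\|^2\Big)
$$

takes values in the linear space $\mathcal Z$ of tuples $(T,d_1,\dots,d_J)$ with $T$ symmetric, $d_l\in\mathcal T_{2n}$, and $T(u,u)=\frac1J\sum_ld_l(u)$. As $\theta\to0$, its derivative at $h^0$ along $(\dot\chi_l,\dot f_l/\theta)_l$ tends to its derivative at $(\chi,f_l)_l$ along $(\dot\chi_l,\dot f_l)_l$.

The latter derivative is onto $\mathcal Z$. Given $(T,d)\in\mathcal Z$, choose $\dot f_l$ with $\frac2J\sum_lf_l(u)\dot f_l(u')=T(u,u')$, and put $\dot\chi_l=\mathcal R(d_l/2-f_l\dot f_l)$. This produces each $d_l$. Since $\sum_l\dot\chi_l=0$, it also produces $T$.

Thus $\Psi$ is a submersion at $h^0$ for small $\theta$. Apply a continuous local right inverse to $(T,T(u,u),\dots,T(u,u))$. □

### 4.2 The group norms

Let $\delta$ be the reciprocal of a large integer. Limits and $O(\cdot)$ refer to $\delta\to0$, uniformly for bounded $u,u'$. In this subsection, $p$ near $0$ means the analytic extension from (P4).

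Let $\varrho(\xi)$ be the algebraic germ defined by $\varrho=\xi\,p'(\varrho)$ and $\varrho(0)=0$. We start with fourteen types of groups, where $i$ ranges over $1,\dots,4$.

| Type $j$ | Argument $\xi_j(u)$ | Intended norm $r_j$ | Number of groups $N_j$ |
|---|---|---|---|
| corrector $(i,\pm)$ | $\delta^3(\delta^3\pm u_i)/(1\mp\delta^2u_i)$ | $\varrho(\xi_j)$ | $\delta^{-5}$ |
| spring $i$ | $\delta u_i$ | $r_0+\xi_j$ | $M\delta^{-2}$ |
| two walls | $\delta^3u_1$ and $\delta^3(\delta^4-u_1)$ | $\xi_j$ | $\delta^{-5}$ |

The correctors will make the kernel symmetric, the springs supply concavity, and the walls end the arc.

Each type also has a *partner* type with the same argument and the same number of groups. If $r(\xi)$ is the norm of a type, the norm $r^*(\xi)$ of its partner is the germ defined by

$$
p(r(\xi))+p(r^*(\xi))=p(r(0))+p(r_0),\qquad r^*(0)=r_0 .
$$

This germ exists because $p'(r_0)>0$. It is algebraic by (P4), after exponentiating the equation if necessary. From now on $j$ ranges over all 28 types, and $s_j=p'(r_j)$. By construction,

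$$
\sum_jN_j\,p(r_j(u))=\Pi\quad\text{is independent of }u. \tag{3}
$$

Apply Lemma 5 to all $r_j$ and $s_j$, viewed as series in the fourteen arguments $\xi$. Substitute $\xi=\xi(u)$ and $t=\delta^6u_2$, and denote the resulting rational functions of $u$ by $\hat r_j,\hat s_j,\hat\tau$. We may take $\hat r_j=\xi_j\hat s_j$ for correctors and $\hat r_j=\xi_j$ for walls. Each hatted function differs from the original by $O(\delta^{12})$. The two have the same value and gradient wherever $u_2=\delta^{-6}\tau(\xi(u))$.

For $0\le u_1\le\delta^4$, consider the equations

$$
u_2=\delta^{-6}\tau(\xi(u)),\qquad u_3=u_1^2+u_3^2,\qquad u_4=u_2^2+u_4^2 .
$$

The first right-hand side and its gradient are $O(\delta^4)$. The right-hand sides therefore define a contraction of $[-\frac18,\frac18]^3$ in the maximum norm. Its fixed points form a continuous arc $\Gamma\subset\mathbb T$, parametrized by $u_1$, on which $u=O(\delta^4)$.

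The rational function $\pi=u_2-\delta^{-6}\hat\tau$ vanishes on $\Gamma$ and tends to $u_2$. For correctors put $a_{i\pm}=\hat s_{i\pm}/(1\mp\delta^2u_i)$, so that $a_{i\pm}\to1$. Finally define the antisymmetric kernel

$$
\Omega(u,u')=\sum_jN_j\big(\hat s_j(u)+\hat s_j(u')\big)\big(\hat r_j(u')-\hat r_j(u)\big).
$$

**Lemma 7.** *There are an integer $n$ independent of $\delta$, a polynomial $D(u)\to1$, and symmetric polynomials $\varphi_i(u,u')\to0$ such that*

$$
D(u)D(u')\,\Omega(u,u')=\sum_{i=1}^4(u_i'-u_i)\varphi_i(u,u'),\qquad \varphi_i(u,u)=0\ \text{ for }u\in\Gamma. \tag{4}
$$

*Moreover, $Du_1^2$, $D\hat r_j$, $D\hat s_j$, $Da_{i\pm}$, $D\pi$ and $\varphi_i$ are polynomials of degree at most $n$.*

*Proof.* Normalize the denominators in Lemma 5 to equal one at the origin. After substitution and multiplication by a power of $\prod_i(1-\delta^4u_i^2)$, they become polynomials of bounded degree tending to one. A product of such polynomials gives a common denominator $D\to1$ for $\hat r_j,\hat s_j,\hat r_j\hat s_j,a_{i\pm}$ and $\pi$.

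The trapezoidal rule gives

$$
(p'(r)+p'(r'))(r'-r)=2(p(r')-p(r))+O(|r'-r|^3).
$$

The norms vary by $O(\delta)$ for springs and their partners, and by $O(\delta^3)$ for all other types. By (3),

$$
\Omega=O(\delta^{-2}\delta^3+\delta^{-5}\delta^9+\delta^{-5}\delta^{12})=O(\delta).
$$

For $u\in\Gamma$, (3) also gives $\nabla_{u'}\Omega(u,u)=2\sum_jN_js_j\nabla r_j=0$.

The polynomial $\tilde\Omega=D(u)D(u')\Omega$ has bounded degree, tends to zero, and vanishes on the diagonal. Put

$$
\tilde\varphi_i(u,u')=\int_0^1(\partial_{u_i'}\tilde\Omega)\big(u,u+t(u'-u)\big)\,dt .
$$

These polynomials tend to zero and satisfy (4). By antisymmetry of $\tilde\Omega$, so do $\tilde\varphi_i(u',u)$. Let $\varphi_i$ be the average of the two, and let $n$ bound all the degrees. □

### 4.3 The loss function

Apply Lemma 6 with this $n$, and take $1/\delta$ divisible by $J$. From now on $u,u'\in\mathbb T$. Define

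$$
T_{i\pm}(u,u')=(Da_{i\pm})(u)\,(Da_{i\pm})(u')+T_0(u,u')-1\mp\frac{\delta^2}{2(1+\delta^5)}\varphi_i(u,u').
$$

Since $T_{i\pm}\to T_0$, Lemma 6(c) represents $T_{i\pm}$ by maps $h_{i\pm l}\to h_l^0$. Divide the correctors of type $(i,\pm)$ equally among $l=1,\dots,J$, and for such a group $k$ set

$$
X_k=\delta^3(\delta^3\pm u_i)\frac{h_{i\pm l}}D,\qquad S_k=(1\mp\delta^2u_i)\frac{h_{i\pm l}}D .
$$

For a group $k$ of any other type $j$, set $X_k=(\hat r_j,0,\dots,0)$ and $S_k=(\hat s_j,0,\dots,0)$. Pad all groups with zeros to size $g$, and stack them into $X(u),S(u)\in\mathbb R^d$.

Let $\mathcal W=\sum_iu_i\mathcal T_n$. This space contains every member of $\mathcal T_n$ that vanishes at $0$. Fix a basis of $\mathcal W$, and let $Y(u)$ be the vector of basis functions divided by $D$. Every $f$ with $Df\in\mathcal T_n+\mathcal W$ has a unique expansion

$$
f(u)=f(0)+\langle[f],Y(u)\rangle .
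$$

This applies to $u_1$, $u_1^2$, $\pi$, and all coordinates of $X$ and $S$. In particular there are matrices $B,H$ with

$$
X(u)=X(0)+BY(u),\qquad S(u)=S(0)+HY(u).
$$

**Lemma 8.** *For small $\delta$ the following hold.*

*(a) If $u\in\Gamma$ and group $k$ has type $j$, then $r_j(u)\ge0$, and there is a unit vector $e_k$ with $X_k(u)=r_j(u)e_k$ and $S_k(u)=s_j(u)e_k$.*

*(b) The quantity $\langle S(0)+S(u),X(u)-X(0)\rangle$ is constant on $\Gamma$.*

*(c) The matrix $Q=-H^TB$ is symmetric, $B$ is bounded, and $Q-\sigma B^TB$ tends to a positive definite matrix.*

*Proof.* (a) Only correctors need an argument. On $\Gamma$ we have $T_0(u,u)=1$ and $\varphi_i(u,u)=0$. Hence $\|h_{i\pm l}\|=Da_{i\pm}$ and $\|S_k\|=s_j$. Also $X_k=\xi_jS_k$, where $\xi_j>0$ because $|u_i|<\delta^3$. Finally $\xi_js_j=r_j$.

(b) Put $E(u,u')=\langle S(u),X(u')\rangle-\sum_jN_j\hat s_j(u)\hat r_j(u')$. The correctors of type $(i,\pm)$ contribute

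$$
\big[\delta-u_iu_i'\pm(\delta^{-2}u_i'-\delta^3u_i)\big]\frac{T_{i\pm}(u,u')}{D(u)D(u')}
$$

to $\langle S(u),X(u')\rangle$. The first term of $T_{i\pm}$ accounts exactly for $N_j\hat s_j(u)\hat r_j(u')$. Summing the remaining terms gives

$$
D(u)D(u')E(u,u')=2\big(4\delta-\langle u,u'\rangle\big)(T_0-1)-\sum_i\frac{u_i'-\delta^5u_i}{1+\delta^5}\,\varphi_i . \tag{5}
$$

By (4), $E(u,u')-E(u',u)=-\Omega(u,u')$. Therefore

$$
\langle S(u)+S(u'),X(u')-X(u)\rangle=E(u',u')-E(u,u). \tag{6}
$$

Since $E(u,u)=0$ on $\Gamma$, the quantity in (b) equals $-E(0,0)$.

(c) By (6), $\langle S(u),X(u')\rangle-\langle S(u'),X(u)\rangle$ has the form $f(u')-f(u)$. It follows that

$$
Y(u)^TQY(u')=-\langle S(u)-S(0),X(u')-X(0)\rangle
$$

is symmetric. The components of $Y$ are linearly independent, so $Q$ is symmetric.

A spring and its partner have norms $r_0\pm\delta u_i+O(\delta^2)$. Every other type contributes $O(\delta^{-5}\delta^6)$ to the next two expressions, so

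$$
\sum_jN_j\big(\hat s_j(u)-\hat s_j(0)\big)\big(\hat r_j(u')-\hat r_j(0)\big)\to-2M\kappa\langle u,u'\rangle,
$$

$$
Y(u)^TB^TBY(u')\to2M\langle u,u'\rangle .
$$

In particular $B$ is bounded. Combining these limits with (5),

$$
Y(u)^T(Q-\sigma B^TB)Y(u')\to2\langle u,u'\rangle T_0(u,u')+2\big(M(\kappa-\sigma)-1\big)\langle u,u'\rangle .
$$

The first term equals $\frac2J\sum_{i,l}\langle u_ih_l^0(u),u_i'h_l^0(u')\rangle$. Its matrix is positive definite, because the components of the maps $u_ih_l^0$ span $\mathcal W$ by Lemma 6(a). The second term is positive semidefinite by the choice of $M$. □

Since $Q\succ0$, the matrix $B$ is injective. Every $x\in\mathbb R^d$ can thus be written uniquely as $x=X(0)+By+w$ with $w\perp\operatorname{range}B$. Define

$$
L(x)=-\langle S(0),x-X(0)\rangle+\tfrac12y^TQy-\langle Hy,w\rangle+\tfrac K2\Big(\|w\|^2+\big(\pi(0)+\langle[\pi],y\rangle\big)^2\Big), \tag{7}
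$$

where $K\ge\delta^{-6}$ is chosen large after $\delta$. The term $\langle Hy,w\rangle$ acts as a variable multiplier for the constraint $w=0$, as in Fletcher's exact penalty [8].

By Lemma 8(c) and $\|By+w\|^2=\|By\|^2+\|w\|^2$, the loss has modulus $\sigma$ for large $K$. Since $Q=-H^TB$ is symmetric and $\pi$ vanishes on $\Gamma$,

$$
\nabla L(X(u))=-S(u),\qquad u\in\Gamma. \tag{8}
$$

On $\Gamma$ we also have $L(X(u))=-\frac12\langle S(0)+S(u),X(u)-X(0)\rangle$. By (3) and Lemma 8,

$$
F(X(u))=\tfrac12E(0,0)+\Pi,\qquad u\in\Gamma. \tag{9}
$$

### 4.4 Global optimality

*Proof of Proposition 2.* We show that $X(\Gamma)$ is the whole set of global minimizers. Below, $c$ and $C$ denote positive constants independent of $\delta$, $K$ and $x$.

Let $x=X(0)+By+w$ and $z=\langle[u_1],y\rangle$. Choose $\bar u\in\Gamma$ so that $\bar u_1$ is the point of $[0,\delta^4]$ nearest to $z$. Put $\bar x=X(\bar u)$ and $\Delta=y-Y(\bar u)$, so that $x-\bar x=B\Delta+w$. Suppose that $F(x)\le F(\bar x)$. By (9), it suffices to prove $x=\bar x$.

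Write $\bar x_k=\bar r_ke_k$ and $S_k(\bar u)=\bar s_ke_k$ as in Lemma 8(a). By (7) and (8),

$$
F(x)-F(\bar x)=\tfrac12\Delta^TQ\Delta-\langle H\Delta,w\rangle+\tfrac K2\big(\|w\|^2+\langle[\pi],\Delta\rangle^2\big)+\sum_k(\beta_k+\bar s_k\omega_k),
$$

where

$$
\beta_k=p(\|x_k\|)-p(\bar r_k)-\bar s_k(\|x_k\|-\bar r_k),\qquad \omega_k=\|x_k\|-\langle e_k,x_k\rangle\ge0 .
$$

For large $K$ the cross term can be absorbed, which gives

$$
0\ge c\|\Delta\|^2+\tfrac K4\big(\|w\|^2+\langle[\pi],\Delta\rangle^2\big)+\sum_k(\beta_k+\bar s_k\omega_k). \tag{10}
$$

By (P3) and $0\le p'\le1$,

$$
\beta_k\ge-\min\big\{\tfrac\mu2\|x_k-\bar x_k\|^2,\ \|x_k-\bar x_k\|\big\}. \tag{11}
$$

*Step 1: the correctors and walls are small.* There are $8M\delta^{-2}$ springs and partners of springs. By the second bound in (11) and the Cauchy–Schwarz inequality, their $\beta_k$ sum to at least $-C\delta^{-1}(\|\Delta\|+\|w\|)$.

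Each of the other $O(\delta^{-5})$ groups has a block $B_k$ of $B$ with norm $O(\delta^3)$. By the first bound in (11), their $\beta_k$ sum to at least $-C\delta\|\Delta\|^2-\mu\|w\|^2$.

With $t^2=\|\Delta\|^2+K\|w\|^2$, inequality (10) now gives $0\ge ct^2-Ct/\delta$. Hence $\|\Delta\|\le C/\delta$ and $\|w\|\le C\delta^2$. Every corrector and wall therefore satisfies $\|x_k\|\le C\delta^2$.

*Step 2: small groups resist a change of direction.* For every vector $v$ and unit vector $e$,

$$
\operatorname{dist}(v,\mathbb R_+e)^2\le2\|v\|\big(\|v\|-\langle e,v\rangle\big).
$$

For correctors and walls we have $\bar s_k\ge\frac12$, so Step 1 yields

$$
\bar s_k\omega_k\ge c\delta^{-2}\operatorname{dist}(\bar x_k+B_k\Delta,\mathbb R_+e_k)^2-C\delta^{-2}\|w_k\|^2 .
$$

For the two wall types, $\bar x_k+B_k\Delta$ equals $\delta^3ze_k$ and $\delta^3(\delta^4-z)e_k$. The two squared distances add up to $\delta^6(z-\bar u_1)^2=\delta^6\langle[u_1],\Delta\rangle^2$. For a corrector, the distance is at least $\operatorname{dist}(B_k\Delta,\mathbb Re_k)$. Each of these groups occurs at least $\delta^{-5}/J$ times.

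Insert these estimates in (10), and now use the first bound in (11) for all groups. We obtain

$$
0\ge c\delta^{-1}q_\delta(\Delta)-C\|\Delta\|^2+\big(\tfrac K4-C\delta^{-2}\big)\|w\|^2, \tag{12}
$$

where, with one corrector for each label $(i,+,l)$,

$$
q_\delta(\Delta)=\langle[u_1],\Delta\rangle^2+\langle[\pi],\Delta\rangle^2+\sum_{i,l}\operatorname{dist}\big(\delta^{-3}B_{(i,+,l)}\Delta,\ \mathbb Re_{(i,+,l)}\big)^2 .
$$

*Step 3: $q_\delta$ is uniformly positive definite.* Use the fixed basis to identify $\Delta$ with a linear functional on $\mathcal W$. Uniformly in $\bar u\in\Gamma$, the quadratic forms $q_\delta$ tend to

$$
q_0(\Delta)=\Delta(u_1)^2+\Delta(u_2)^2+\sum_{i,l}\operatorname{dist}\big(\Delta(u_ih_l^0),\ \mathbb Rh_l^0(0)\big)^2 .
$$

Suppose $q_0(\Delta)=0$. Lemma 6(b) gives $\Delta(u_if)=f(0)\Delta(u_i)$ for all $f\in\mathcal T_n$. The equations of $\mathbb T$ then give $\Delta(u_3)=\Delta(u_4)=0$. Since also $\Delta(u_1)=\Delta(u_2)=0$, the functional vanishes on $\mathcal W$.

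Thus $q_\delta(\Delta)\ge c\|\Delta\|^2$ for small $\delta$. Inequality (12) forces $\Delta=0$ and $w=0$, so $x=\bar x$.

Finally, put $\zeta=\delta^{-4}u_1$. On the arc, the first coefficient of a wall of the first type equals $\delta^7\zeta$. The affine function $\delta^{-8}\langle[u_1^2],y\rangle$ equals $\zeta^2$. This proves the proposition with $\eta=\delta^7$. □

## 5 Computational complexity

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. We use the $\exists\mathbb R$-complete problem ETR-INV [1]. It asks whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_k$ and $t_it_j=1$ has a solution with all variables in $[\frac12,2]$.

**Theorem 9.** *Let $p$ be MCP, SCAD or TL1 with fixed rational parameters, and fix a rational $\lambda>0$. There is a constant $g$ for which the following problem is $\exists\mathbb R$-complete: given rational $A,b,\gamma$, with $A$ of full column rank and all groups of size $g$, decide whether $\min F\le\gamma$.*

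*Proof.* The minimum is attained and $p$ is semialgebraic over $\mathbb Q$, so the problem lies in $\exists\mathbb R$.

For hardness we first build the instance of Proposition 2 over $\mathbb Q$. Choose $r_0$ rational. All germs in Section 4.2 are then algebraic series over $\mathbb Q$. By Lemma 5 with $\mathbb K=\mathbb Q$, the hatted functions, $D$ and $\varphi_i$ have rational coefficients.

Lemma 6 may introduce irrational numbers, so we replace it at the cost of larger groups. Take $J=1$ and

$$
T_0=\prod_{i=1}^2\Big(\frac{1+\cos(\phi_i-\phi_i')}2\Big)^n .
$$

This kernel equals one on the diagonal and has rational coefficients in $u,u'$. Its Fourier coefficients are positive throughout $[-n,n]^2$. For small $\delta$, each $T_{i\pm}$ therefore has a rational positive definite matrix in a monomial basis of $\mathcal T_n$.

An $LDL^T$ factorization and Lagrange's four-square theorem give $T_{i\pm}=\langle h_{i\pm}(u),h_{i\pm}(u')\rangle$ with rational $h_{i\pm}\in\mathcal T_n^g$, where $g=4(2n+1)^2$. Along a subsequence of $\delta$, these maps converge to maps with kernel $T_0$. The components of each limit span $\mathcal T_n$, which gives properties (a) and (b) of Lemma 6. Sections 4.3 and 4.4 use these properties separately for each $(i,\pm)$, so they apply unchanged.

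Choose a monomial basis of $\mathcal W$ and a rational $K$. The loss (7), the optimal value (9), and the affine functions representing $\zeta$ and $\zeta^2$ are now rational. Since $g$ is a perfect square, undoing the normalization preserves rationality. The same factorization writes the loss as $\frac12\|Ax-b\|^2$ plus a constant, all rational. Discard the constant, and let $F^*$ be the optimal value of this fixed instance.

Given an instance of ETR-INV, substitute $t_i=\frac12+\frac32\zeta_i$. For each product, introduce a variable $\zeta'=(\zeta_i+\zeta_j)/2$ and use

$$
\zeta_i\zeta_j=2\zeta'^2-\tfrac12(\zeta_i^2+\zeta_j^2).
$$

This gives a system of linear size in $\ell$ variables, of the form in Lemma 3. The construction in the proof of Theorem 4 takes polynomial time. It has $\min F\le\ell F^*$ exactly when the system is solvable. □

For singleton groups with MCP or SCAD, the same problem is in NP. One guesses the quadratic piece for each coefficient and uses the fact that quadratic programming is in NP [16]. Unless $\mathrm{NP}=\exists\mathbb R$, grouping thus makes the problem strictly harder. In that case the approach of [12] cannot be extended to an exact polynomial-time reformulation of group MCP or group SCAD as a rational mixed integer linear program.

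## 6 Conclusion

For groups of size at least five, the threshold $\sigma=\lambda\mu\sqrt g$ separates convex solution sets from arbitrary compact semialgebraic ones. Finiteness of the stationary solutions holds for generic responses, and for LOG and TL1 without groups. It does not follow from strong convexity of the loss and strict concavity of the penalty. This does not affect the distance bound of [11], which concerns one stationary solution at a time.

Our instances have many groups and poorly conditioned designs, so they describe the worst case only. Three questions remain open: whether universality holds for groups of size two, three or four; whether Theorem 9 holds with $g=5$; and which solution sets occur for the $\ell_{1/2}$ penalty, which violates (P2) and (P3).
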